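# Worst-Case Braking in Platoons that Keep the Dynamic Headway

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic headway adds a difference of braking distances to the Constant Time Headway (CTH) gap. It was recently proposed as a temporary protection for one vehicle during a merge. This letter studies what happens when every vehicle keeps it permanently. We consider identical double integrators with exact, delay-free information, starting from synchronized cruising behind a leader that maneuvers arbitrarily within its limits. The platoon is safe, never saturates, and is $\mathcal L_p$ string stable in velocity and acceleration for all $p\in[1,\infty]$. The emergency stop from top speed is the worst case for the deceleration of every follower at every speed. Let $M$ be the stopping time from top speed divided by the headway. As a fraction of full braking, the worst deceleration of follower $n$ is exactly $(M/(1+M))^n$ while this exceeds $1/2$, and we determine its large-$n$ asymptotics. The number of followers that can be forced above a fixed fraction of full braking is $O(M)$, against $\Omega(M^2)$ under exact CTH tracking. No safe controller improves on the order $M$, provided the standstill margin does not exceed the headway distance at top speed.

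## I. Introduction

A platoon must survive an emergency stop of its leader, and it should not pass that emergency on to every passenger. The first requirement led to spacing rules built on braking distances [2], [3]. The second is usually addressed through string stability [4], most often with a Constant Time Headway (CTH) policy under Cooperative Adaptive Cruise Control (CACC). String stability says that a disturbance does not grow. It does not say how many vehicles must brake hard.

Barkai, Kreiss, Varma and Morărescu [1] combine the two kinds of spacing in a *dynamic headway*. They assign it to the first follower during a cut-in, leave the others on CTH, and suggest returning to classical CACC afterwards to recover string stability. This raises a question: what would happen if all vehicles used the dynamic headway and none switched back?

The closest results leave this open. Gipps' related model has been studied through linear stability [5] and single-follower analysis [6]. Global safety and string stability are proved in [7] for leaders satisfying $\dot v_0\ge-kv_0$, which excludes a stop at constant deceleration. The nonlinear controller of [8] is $\mathcal L_p$ string stable in velocity, and reduces to exact CTH tracking when started at equilibrium. The funnel controller of [9] contains a one-sided relative braking distance, and confines each follower to its predecessor's velocity range up to an offset per link. These three works allow more general initial states than we do, and [8], [9] allow heterogeneous vehicles, but their guarantees do not quantify how braking decays along the string. For linear cruise control, Davis showed that a suitable gain makes acceleration limits hereditary [10]. He also derived an approximate $\operatorname{erf}(c/\sqrt n)$ law for the response to a single pulse [11].

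This letter shows that, under nominal conditions, the dynamic headway is string stable and absorbs hard braking in far fewer vehicles than exact CTH tracking when headways are short. We prove that one maneuver is the worst case for all followers of the nonlinear string. We then compute the worst deceleration exactly down to half of full braking, bound it for every follower, and identify its limit. Comparing trajectories at equal velocities is an idea borrowed from the study of parabolic fronts [12], and our use of convex functions follows entropy estimates for monotone schemes [13].

Section II states the problem. Section III establishes feasibility and identifies the worst maneuver. Section IV quantifies its attenuation. Section V gives an example, and Section VI concludes.

*Notation.* The map $\sigma_{\bar a}$ saturates its argument to $[-\bar a,\bar a]$. Dots denote time derivatives, and primes denote derivatives of other functions of one variable. The word "between" includes the endpoints.

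## II. Platoon Model and Problem Formulation

Consider a leader $\Sigma_0$ and identical followers $\Sigma_1,\Sigma_2,\dots$ with dynamics
$$\dot p_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$
The physical limits are $|u_i|\le\bar a$ and $v_i\in[0,\bar v]$. The string is unbounded, and finite platoons are obtained by truncation.

Fix a headway $h>0$, a standstill distance $r$ and a safety distance $d_s\in(0,r)$. Following [1], let $\tilde p_i=p_{i-1}-p_i$, $\tilde v_i=v_{i-1}-v_i$, and
$$e_i=\tilde p_i-r-hv_i,\qquad q_i=\frac{v_i^2-v_{i-1}^2}{2\bar a},\qquad \bar e_i=e_i-q_i. \tag{2}$$
The CTH policy is $e_i=0$ and the dynamic headway is $\bar e_i=0$. They have the same cruising gaps. The platoon is *safe* if $\tilde p_i(t)\ge d_s$ for all $i$ and $t$.

We give every follower the law designed in [1] for the first one. After simplification it reads
$$u_i=\sigma_{\bar a}\!\left(\frac{\bar a\tilde v_i+v_{i-1}u_{i-1}}{\bar ah+v_i}+\frac{\lambda}{h}\bar e_i\right),\qquad\lambda>0. \tag{3}$$
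All signals in (3) are exact and undelayed. Two assumptions are in force throughout.

**Assumption 1 (Synchronized start).** For some $v_r\in[0,\bar v]$, all initial velocities equal $v_r$ and all initial gaps equal $r+hv_r$.

**Assumption 2 (Admissible leader).** The input $u_0$ is piecewise continuous, $|u_0(t)|\le\bar a$, and $v_0(t)\in[0,\bar v]$ for all $t\ge0$.

In a cut-in, our $\Sigma_0$ is the head of the original platoon. It may react to the merging vehicle in any way that satisfies Assumption 2.

**Definition 1.** The *worst-case braking* $B_n$ is the supremum of $-u_n(t)/\bar a$ over $t\ge0$ and over all admissible $v_r$ and $u_0$. For $\beta\in(0,1)$, $N(\beta)$ is the number of followers with $B_n>\beta$.

**Problem 1.** For the closed loop (1), (3):

1. decide whether the constraints, safety and string stability hold along the whole string;
2. find the maneuver that attains $B_n$;
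3. evaluate $B_n$ and $N(\beta)$, and compare them with other controllers.

From now on, time is measured in units of $h$ and length in units of $\bar ah^2$. Then $h=\bar a=1$ and the speed limit is $M$, where, in the original units,
$$M:=\frac{\bar v}{\bar ah}.$$
We write $\kappa:=M/(1+M)$, $g_i:=\tilde p_i-r$ and $b_i:=-u_i$.

## III. Inductive Feasibility and the Worst-Case Maneuver

This section settles the first two items of Problem 1.

### A. Feasibility and String Stability

**Lemma III.1.** *The closed-loop solution exists for all $t\ge0$. For every $i\ge1$, the saturation is inactive, $\tilde v_i\le1/2$, the velocity $v_i$ lies between $v_{i-1}$ and $g_i$, and*
$$g_i=v_i+\tfrac12(v_i^2-v_{i-1}^2), \tag{4}$$
$$(1+v_i)u_i=\tilde v_i+v_{i-1}u_{i-1}. \tag{5}$$
*If $v_0$ stays in a closed interval $I\subseteq[0,M]$, so do $v_i$ and $g_i$. In particular, $\tilde p_i\ge r$ and the platoon is safe.*

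*Proof.* Suppose that $w:=v_{i-1}$ stays in $I$ and that $u_{i-1}$ is piecewise continuous with $|u_{i-1}|\le1$. For $g,w\ge0$, the non-negative root $v$ of $g=v+(v^2-w^2)/2$ is
$$V(g,w):=\sqrt{1+2g+w^2}-1.$$
It lies between $w$ and $g$, because $g-v=(v-w)(v+w)/2$.

Solve $\dot g=w-V(g,w)$ with $g(0)=v_r$. The right side is non-negative at $g=\min I$ and non-positive at $g=\max I$. Hence $g$ exists globally and stays in $I$, and so does $v:=V(g,w)$. This motion satisfies (4) and Assumption 1, and differentiating (4) gives (5).

It remains to check the input bounds. Equation (5) can be written as $(1+v)(1+u_i)=1+w(1+u_{i-1})$, so $u_i>-1$. It also gives
$$(1+v)\dot{\tilde v}_i=(1-\tilde v_i)u_{i-1}-\tilde v_i. \tag{6}$$
The right side is negative for $\tilde v_i\in(1/2,1]$, so $\tilde v_i\le1/2$. Then $(1+v)u_i\le2\tilde v_i+v\le1+v$.

The constructed motion therefore solves (1), (3) without saturation. By uniqueness it is the closed-loop solution, and induction on $i$ completes the proof. ∎

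In particular, $\Sigma_1$ is an admissible leader for the vehicles behind it. Hence $B_{n+1}\le B_n$.

**Proposition III.2.** *For every convex $\Phi:\mathbb R\to[0,\infty)$ with $\Phi(0)=0$, every $T>0$ and every $i\ge1$,*
$$\int_0^T\!\Phi(v_i-v_r)\,dt\le\int_0^T\!\Phi(v_{i-1}-v_r)\,dt,\qquad \int_0^T\!\Phi(u_i)\,dt\le\int_0^T\!\Phi(u_{i-1})\,dt.$$
*Thus no $\mathcal L_p$ norm, $1\le p\le\infty$, of the velocity deviation or of the acceleration increases along the string.*

*Proof.* By approximation, we may take $\Phi\in C^1$. Suppose that $\dot\chi=x_{\rm in}-x_{\rm out}$ with $\chi(0)=0$. Suppose also that $x_{\rm out}$ lies between $x_{\rm in}$ and $\omega(\chi)$, where $\omega$ is continuous and increasing with $\omega(0)=0$. Convexity gives
$$\Phi(x_{\rm in})-\Phi(x_{\rm out})\ge\Phi'(x_{\rm out})\dot\chi\ge\Phi'(\omega(\chi))\dot\chi.$$
The last term integrates to $\int_0^{\chi(T)}\Phi'(\omega(s))\,ds\ge0$.

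For the velocity deviations, take $\chi=g_i-v_r$ and $\omega(s)=s$. For the accelerations, take $\chi=\tilde v_i\le1/2$ and $\omega(s)=s/(1-s)$. Indeed, (5) expresses $u_i$ as the convex combination
$$u_i=\frac{v_{i-1}}{1+v_i}\,u_{i-1}+\frac{1-\tilde v_i}{1+v_i}\,\omega(\tilde v_i).\qquad∎$$

### B. Extremality of the Emergency Stop

Under full braking, $\Sigma_n$ would come to rest at $p_n+v_n^2/2$. This stopping point moves with velocity $y_n:=v_n(1-b_n)\ge0$. Equation (5) becomes
$$(1+v_n)b_n=v_n-y_{n-1},\qquad y_n=\frac{v_n}{1+v_n}(1+y_{n-1}). \tag{7}$$

The *emergency stop* is the scenario $v_r=M$, with $u_0=-1$ on $[0,M)$ and $u_0=0$ afterwards. Its signals carry a star. Note that $y_0^\star\equiv0$.

**Lemma III.3.** *For $n\ge1$, the velocity $v_n^\star$ is smooth and positive, and it decays exponentially. Moreover, $b_n^\star>0$, $b_n^\star(0)=\kappa^n$, $v_n^\star\ge v_{n-1}^\star$, and $y_n^\star$ is non-increasing.*

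*Proof.* Suppose that $y:=y_{n-1}^\star$ is smooth, non-negative, non-increasing and exponentially decaying, with $y(0)<M$. This holds for $n=1$. By (7), $d:=v_n^\star-y$ satisfies $\dot d\ge-d/(1+v_n^\star)$ and $d(0)>0$. Hence $d>0$, so $v_n^\star>0$ and $b_n^\star>0$.

The inequality $\dot v_n^\star\le-(v_n^\star-y)/(1+M)$ gives exponential decay. By the second formula in (7) and $y_n^\star<v_n^\star$, the function $y_n^\star$ inherits the properties assumed of $y$.

Equation (6) is linear in $\tilde v_n^\star$, with non-positive forcing and zero initial value. Thus $\tilde v_n^\star\le0$. Finally, (5) at $t=0$ gives $b_n^\star(0)=\kappa b_{n-1}^\star(0)$. ∎

We can therefore define the *braking curve* $P_n:[0,M]\to[0,1)$ by
$$P_n(v_n^\star(t))=b_n^\star(t),\qquad P_n(0)=0.$$
By (7), $P_n(v)\le v/(1+v)$, with equality for $n=1$. In particular, $P_n$ is continuous.

**Theorem III.4.** *Under Assumptions 1 and 2,*
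$$b_n(t)\le P_n(v_n(t))\qquad\text{for all } n\ge1,\ t\ge0.$$
*Consequently $B_n=\max P_n$, and the emergency stop attains $B_n$ for every $n$.*

*Proof.* For $n=1$, the claim follows from (7) and $y_0\ge0$. Let $n\ge2$, assume the claim for $n-1$, and write $w=v_{n-1}$, $v=v_n$, $g=g_n$.

Define $G$ and $\psi$ on $[0,M]$ by
$$G(v_{n-1}^\star(t))=g_n^\star(t),\qquad\psi(v_{n-1}^\star(t))=v_n^\star(t),\qquad G(0)=\psi(0)=0.$$
Both are continuous, and smooth on $(0,M]$. They satisfy $\psi(w)=V(G(w),w)$ and $G(w)\ge\psi(w)\ge w$. For $w>0$,
$$G'(w)=\frac{\psi(w)-w}{P_{n-1}(w)}\ge0.$$

We first show that $g\le G(w)$ at all times. This holds at $t=0$, where $g=w$. It also holds whenever $w(t)=0$. Indeed, (7) gives $\dot w\ge-w$, so $w$ then vanishes on all of $[0,t]$, and so does $g$.

On any time interval where $g>G(w)$, we thus have $w>0$ and $v>\psi(w)$. There, the induction hypothesis yields
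$$\frac{d}{dt}\big(g-G(w)\big)=w-v+G'(w)b_{n-1}\le\psi(w)-v<0.$$
Hence $g-G(w)$ never becomes positive, and $v\le\psi(w)$.

Now fix $t$. If $v(t)=0$, then (7) gives $b_n(t)\le0$. Otherwise $w(t)>0$, and we choose $t_1,t_2$ with $v_{n-1}^\star(t_1)=w(t)$ and $v_n^\star(t_2)=v(t)$. The inequality $v\le\psi(w)$ means that $t_1\le t_2$. By the induction hypothesis and Lemma III.3,
$$y_{n-1}(t)\ge y_{n-1}^\star(t_1)\ge y_{n-1}^\star(t_2).$$
Substituting in (7) gives $b_n(t)\le b_n^\star(t_2)=P_n(v(t))$. ∎

**Remark III.1 (The weight matters).** Suppose that the policy $e_i=\mu q_i$ is tracked instead, with $\mu>1$. Then $(1+\mu v_1)b_1=v_1-v_0+\mu v_0b_0$. In the emergency stop $v_1\ge v_0$, so $b_1\le\mu M/(1+\mu M)$. If the leader first accelerates to $M$ and then immediately brakes, it does so with $\tilde v_1>0$, and
$$b_1=\frac{\mu M-\tilde v_1}{1+\mu M-\mu\tilde v_1}.$$
This is larger whenever $\mu(\mu-1)M>1$. Thus, for large $M$, Theorem III.4 fails for any weight above the one used in [1]. ▽

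## IV. Attenuation of Braking Along the String

Theorem III.4 reduces the third item of Problem 1 to a single trajectory.

### A. Comparison and Moment Estimates

The first lemma passes a bound on the braking curve from one vehicle to the next.

**Lemma IV.1.** *Let $n\ge2$, let $P,Q\in C^1([0,M])$ be positive with $P_{n-1}\le P$, and let $J\subseteq[0,M]$ be an interval containing $M$. Set*
$$F(w,v):=(1+v)Q(v)-wP(w)-(v-w),\qquad E:=-P(w)\,\partial_wF-Q(v)\,\partial_vF.$$
*Suppose that $F(M,M)>0$, and that $\partial_vF\le0$ and $E>0$ at every zero of $F$ with $0\le w\le v$ and $v\in J$. Then $P_n\le Q$ on $J$.*

*Proof.* Evaluate $F$ along $(w,v)=(v_{n-1}^\star,v_n^\star)$. Suppose that it has a first zero while $v\in J$. At that time, write $b_{n-1}^\star=\vartheta P(w)$ with $0<\vartheta\le1$. By (5) and $v\ge w$,
$$(1+v)b_n^\star=v-w+\vartheta wP(w)\ge\vartheta(1+v)Q(v).$$
Hence $\dot F\ge\vartheta E>0$, which is impossible at a first zero. So $F>0$ while $v\in J$, and then $(1+v)b_n^\star\le v-w+wP(w)<(1+v)Q(v)$. ∎

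Let $\tau_n(v)$ be the time at which $v_n^\star=v$, so that $\tau_n'=-1/P_n$. Means, variances and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability on $(0,M)$. Recall that
$$\operatorname{Var}f=\frac1{2M^2}\int_0^M\!\!\int_0^M(f(v)-f(w))^2\,dv\,dw. \tag{8}$$

**Lemma IV.2.** *The mean of $\tau_n$ is $n+M/2$, and $\operatorname{Var}\tau_n\le n(M+1)+M^2/12$.*

*Proof.* We drop the stars and integrate over $t\in[0,\infty)$. The first two moments of $\tau_n$ are $M^{-1}\int v_n$ and $2M^{-1}\int tv_n$. Since $v_n-v_{n-1}=-\dot g_n$ and $g_n(0)=M$, we get $\int v_n=M^2/2+nM$. Integration by parts and (4) give
$$\int t(v_n-v_{n-1})=\int g_n=\int v_n+\frac12\int(v_n^2-v_{n-1}^2).$$
Summing, and using $\int tv_0=\frac12\int v_0^2=M^3/6$, yields
$$\int tv_n=\frac{nM^2}2+\frac{Mn(n+1)}2+\frac12\int v_n^2.$$
Because $b_n\le1$, we have $\int v_n(M-v_n)\ge\int_0^Mv(M-v)\,dv=M^3/6$. Therefore $\int v_n^2\le M^3/3+nM^2$, and the second moment is at most $n^2+n+2nM+M^2/3$. Subtracting $(n+M/2)^2$ gives the claim. ∎

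### B. Main Result

**Theorem IV.3.** *Consider (1), (3) under Assumptions 1 and 2, with any $M>0$ and $n\ge1$.*

*(i) If $\kappa^{n-1}+\kappa^n\ge1$, then $B_n=\kappa^n$. Otherwise $B_n\le1/2$.*

*(ii) In all cases,*
$$\frac{M}{\sqrt{M^2+12n(M+1)}}\le B_n\le\sqrt{\frac{2M}{M+n}}.$$

*Proof.* *Part (i).* We know that $B_1=\kappa$ and $B_n\ge\kappa^n$. Suppose that $B_{n-1}=\alpha>1/2$, and take constants $P\equiv\alpha$ and $Q\equiv c$ with $\max\{\kappa\alpha,1-\alpha\}<c<\alpha$. Then $F(M,M)>0$, $\partial_vF=c-1<0$, and
$$E=(\alpha-c)(\alpha+c-1)>0.$$
Lemma IV.1 with $J=[0,M]$ gives $B_n\le c$. Hence $B_n\le\max\{\kappa\alpha,1-\alpha\}$.

The condition $\kappa^{n-1}+\kappa^n\ge1$ implies $\kappa^{n-1}>1/2$, so induction gives $B_n=\kappa^n$ as long as it holds. At the first $n$ where it fails, either $B_{n-1}\le1/2$ or $B_n\le1-\kappa^{n-1}<1/2$. Since $B_n$ is non-increasing, (i) follows.

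*Part (ii), lower bound.* Since $-\tau_n'\ge1/B_n$, formula (8) gives $\operatorname{Var}\tau_n\ge M^2/(12B_n^2)$. Now apply Lemma IV.2.

*Part (ii), upper bound.* We prove by induction that
$$P_n(v)^2\le\frac{2M-v}{M+n}. \tag{9}$$
For $n=1$, the left side is at most $\kappa^2$ and the right side is at least $\kappa$. For $n\ge2$, set $K=M+n-1$, $L=K+1$, and
$$x=P(w)=\sqrt{\frac{2M-w}K},\qquad z=Q(v)=\sqrt{\frac{2M-v}L}.$$
Let $J=\{v\in[0,M]:Q(v)<1\}$, an interval containing $M$. Outside $J$, (9) is trivial. We have $F(M,M)>0$ because $(2M+1)K>M^2$. On $J$, we have $\partial_vF=z-1-(1+v)/(2Lz)<0$.

Consider a zero of $F$ with $0\le w\le v\in J$. Put $\delta=v-w\ge0$, $\zeta=x-z>0$ and $S=x+z$. Then
$$E=z(1-z)+\frac{1+v}{2L}-x(1-x)-\frac w{2K},$$
that is, $2LE=1+\delta-w/K-2L\zeta(1-S)$. Using $L\zeta S=\delta+x^2$ and $w/K\le x^2$, we obtain
$$\begin{aligned}2LSE&\ge S(1+\delta-x^2)-2(\delta+x^2)(1-S)\\&=2\big[z-\delta(1-3z)-z^2(1-z)\big]+\zeta\big[(1-S)^2+3\delta+z^2\big].\end{aligned}$$
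The equation $F=0$ reads $\delta(1-z)=z-w\zeta$, so $\delta(1-z)\le z$. Consequently,
$$\delta(1-3z)\le\delta(1-z)^2\le z(1-z),$$
and the first bracket is at least $z^3$. Thus $E>0$, and Lemma IV.1 proves (9). ∎

For $M\ge1$, part (ii) determines $B_n$ up to an absolute constant factor: it is of order $\sqrt{M/(M+n)}$. The next corollary applies Definition 1 to other controllers as well.

**Corollary IV.4.** *Let $\beta\in(0,1)$, and let Assumptions 1 and 2 hold.*

*(i) Under (3), $N(\beta)\le2M/\beta^2$. If $\beta\ge1/2$, then*
$$N(\beta)=\left\lceil\frac{\ln(1/\beta)}{\ln(1+1/M)}\right\rceil-1.$$

*(ii) Under any law that keeps all $e_i\equiv0$,*
$$N(\beta)\ge\frac{1-\beta}4M^2-1,\qquad\liminf_{n\to\infty}\sqrt n\,B_n\ge\frac M{\sqrt{2\pi}}.$$

*(iii) Under any control of the followers that keeps the platoon safe, even a centralized one,*
$$N(\beta)\ge\frac{1-\beta}{2\beta}\,\frac{M^2}{M+r-d_s}-1.$$

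*Proof.* (i) The first claim follows from Theorem IV.3(ii). For $\beta\ge1/2$, Theorem IV.3(i) shows that $B_n>\beta$ if and only if $\kappa^n>\beta$.

(ii) Here $\dot v_i=v_{i-1}-v_i$. In the emergency stop,
$$b_n(t)=\Pr(t-M<\Gamma_n\le t), \tag{10}$$
where $\Gamma_n$ has density $s^{n-1}e^{-s}/(n-1)!$ on $s>0$, with mean and variance $n$. At $t=n+M/2$, Chebyshev's inequality gives $b_n\ge1-4n/M^2$, and Stirling's formula gives $\sqrt n\,b_n\to M/\sqrt{2\pi}$.

(iii) In the emergency stop the leader advances by $M^2/2$. Safety then lets $\Sigma_n$ advance by at most $M^2/2+n(M+r-d_s)$. A vehicle with $b_n\le\beta$ has advanced by at least $M^2/(2\beta)$ at time $M/\beta$. Comparing these distances gives the bound. ∎

Suppose that $r-d_s\le h\bar v$ in physical units. Then (iii) is at least $(1-\beta)M/(4\beta)-1$, so for each fixed $\beta$ the law (3) has the optimal order in $M$. For $\beta=1/2$, the ratio of the exact count in (i) to the bound in (iii) tends to $2\ln2\approx1.39$ as $M\to\infty$ and $(r-d_s)/(h\bar v)\to0$.

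Part (ii) covers the nominal CACC followers of [1] and the controller of [8]. It does not cover laws that let the CTH error move during a transient.

### C. Long Platoons

Let $D(v):=v+1/2$, and consider
$$2\varphi\varphi''=-D\ \text{ on }(0,M),\qquad\varphi(0)=\varphi(M)=0. \tag{11}$$
Taliaferro [14] proved that $y''+k(s)/y=0$, $y(0)=y(1)=0$, has a unique solution that is continuous on $[0,1]$ and positive inside, whenever $k$ is continuous and positive on $(0,1)$ and $\int_0^1s(1-s)k(s)\,ds<\infty$. After rescaling, this gives a unique positive solution $\varphi$ of (11). It is smooth and concave on $(0,M)$.

In the variable $v+1/2$, (11) is Crocco's form of the Blasius equation for the laminar mixing layer between two streams [15].

**Theorem IV.5.** *Let $\Pi:=\varphi/D$ and $\gamma:=\max\Pi$. Under (3) and Assumptions 1 and 2, for each fixed $M>0$,*
$$\lim_{n\to\infty}\sqrt n\,B_n=\gamma<\frac M{\sqrt{2\pi}}.$$
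*Moreover, $\tau_n(v)=n+2\varphi'(v)\sqrt n+o(\sqrt n)$ for each $v\in(0,M)$.*

*Proof.* *Step 1 (upper bound).* Let $f$ be smooth and positive on $[0,M]$ with $2ff''<-D$, and let $R=f/D$. In Lemma IV.1, take $J=[0,M]$, $P=R/\sqrt m$ and $Q=R/\sqrt{m+1}$. Write $\varepsilon=m^{-1/2}$. For large $m$, we have $F(M,M)>0$ and $\partial_vF=-1+O(\varepsilon)<0$.

Note that $(1+v)R(v)=f(v)+R(v)/2$ and $wR(w)=f(w)-R(w)/2$. At a zero of $F$, we have $\delta:=v-w=O(\varepsilon)$. Expanding about the midpoint $(v+w)/2$, with uniform remainders, gives
$$\begin{aligned}\delta&=\varepsilon R+\varepsilon^2Rf'+O(\varepsilon^3),\\ Q(v)-P(w)&=\varepsilon R'\delta-\tfrac12\varepsilon^3R+O(\varepsilon^4),\\ Q(v)\big((1+v)Q(v)\big)'-P(w)\big(wP(w)\big)'&=\varepsilon^2\big[RR'+(Rf')'\delta\big]+O(\varepsilon^4).\end{aligned}$$
The quantity $E$ is the second line minus the third. Hence
$$E=-\varepsilon^3R\left(\tfrac12+Rf''\right)+O(\varepsilon^4),$$
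which is positive for large $m$.

Thus there is $m_0$ such that, for all $m\ge m_0$ and $n\ge2$, the bound $P_{n-1}\le R/\sqrt m$ implies $P_n\le R/\sqrt{m+1}$. By (9), $P_{n_0}\le R/\sqrt{m_0}$ for some $n_0$. Therefore $P_n\le R/\sqrt{n-n_0+m_0}$ for all $n\ge n_0$.

Given $c>1$, the function $f(v)=c\,\varphi(M/2+\theta(v-M/2))$ meets our requirements when $\theta<1$ is close enough to $1$. Such functions approximate $\varphi$ uniformly. So, for every $\eta>0$ and all large $n$,
$$\sqrt n\,P_n\le\Pi+\eta\quad\text{on }[0,M]. \tag{12}$$

*Step 2 (convergence).* Let $\xi:=2\varphi'$. It has mean zero, and $\xi'=-1/\Pi$. For $0<w<v<M$,
$$\int_w^v\varphi'^2=[\varphi\varphi']_w^v+\frac12\int_w^vD.$$
The boundary term is negative when $w$ and $v$ are near the endpoints, so $\varphi'\in L^2$. For small $w$, concavity and the Cauchy–Schwarz inequality give
$$0\le\varphi(w)\varphi'(w)\le\frac{\varphi(w)^2}{w}\le\int_0^w\varphi'^2\to0.$$
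The same argument applies at $M$. Hence $\|\xi\|^2=M+1$.

Let $\xi_n:=(\tau_n-n-M/2)/\sqrt n$. By Lemma IV.2, it has mean zero and $\limsup\|\xi_n\|^2\le M+1$. Let $\xi^\eta$ be the mean-zero function with derivative $-1/(\Pi+\eta)$. By (12), both $\xi^\eta$ and $\xi_n-\xi^\eta$ are non-increasing for large $n$. Their covariance is therefore non-negative, so
$$\|\xi_n-\xi^\eta\|^2\le\|\xi_n\|^2-\|\xi^\eta\|^2.$$
The same inequality holds with $\xi$ in place of $\xi_n$. By (8) and monotone convergence, $\|\xi^\eta\|^2\to M+1$ as $\eta\to0$. It follows that $\xi_n\to\xi$ in $L^2$.

The functions $\xi_n$ are monotone and $\xi$ is continuous, so the convergence is also pointwise on $(0,M)$. This is the stated expansion of $\tau_n$. Moreover, for $w<v$,
$$\sqrt n\,B_n\ge\frac{v-w}{\xi_n(w)-\xi_n(v)}.$$
Letting $n\to\infty$ and then $w\to v$ gives $\liminf\sqrt n\,B_n\ge\Pi(v)$. Together with (12), this proves that the limit is $\gamma$.

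*Step 3 (strict inequality).* Since $2\Pi(D\Pi''+2\Pi')=-1$, every interior critical point of $\Pi$ is a strict maximum. Hence there is only one. Each level $c\in(0,\gamma)$ is thus attained at two points $v_-<v_+$, with slopes $k_\pm:=|\Pi'(v_\pm)|>0$. Set
$$W(c):=\int_{v_-}^{v_+}\frac{dv}{\Pi(v)}=\xi(v_-)-\xi(v_+).$$
Since $\xi=2\Pi+2D\Pi'$ and $2D(v_\pm)>1$, we have $W>k_-+k_+$. Therefore
$$-W'(c)=\frac1c\left(\frac1{k_-}+\frac1{k_+}\right)>\frac4{cW(c)}.$$
Integrating from $c$ to $\gamma$ gives $W(c)^2>8\ln(\gamma/c)$. By Fubini's theorem,
$$M=\int_0^\gamma W(c)\,dc>\int_0^\gamma\sqrt{8\ln(\gamma/c)}\,dc=\gamma\sqrt{2\pi}.\qquad∎$$

By Corollary IV.4(ii), distant followers therefore have strictly smaller worst-case braking under the dynamic headway than under exact CTH tracking, for every $M$.

## V. Numerical Example

Take the parameters of [1]: $\bar v=10$ m/s, $\bar a=4$ m/s², $h=0.7$ s, $r=1$ m and $d_s=0.5$ m. Then $M=25/7$ and $\kappa=25/32$. Since $\kappa^2+\kappa^3>1$, Theorem IV.3(i) applies to the first three followers. The table lists peak decelerations as fractions of $\bar a$, evaluated from the formulas above.

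| Follower | 1 | 2 | 3 |
|---|---|---|---|
| Exact CTH in the emergency stop, from (10) | 0.972 | 0.876 | 0.765 |
| Dynamic headway, worst case over all maneuvers | 0.781 | 0.610 | 0.477 |
| Stopping-distance lower bound for any safe controller | 0.625 | 0.455 | 0.357 |

The difference widens as $M$ grows. With $\bar v=30$ m/s, $\bar a=6$ m/s² and $h=0.5$ s, we have $M=10$. Under the dynamic headway, exactly seven followers can be forced to exceed $\bar a/2$. Under exact CTH tracking, with the same cruising gaps, (10) gives a peak of about $0.52\,\bar a$ for the fiftieth follower.

## VI. Concluding Remarks

In a nominal platoon started from synchronized cruising, string stability does not require abandoning the dynamic headway of [1]. Keeping it on every link preserves all constraints, and a single trajectory then gives the exact braking capacity that each follower needs. The number of vehicles exposed to hard braking is of order $M$, whereas exact CTH tracking exposes at least of order $M^2$.

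The analysis does not cover actuator lag, imperfect communication, unequal vehicles or nonzero initial spacing errors. The optimality statement concerns the order in $M$ at a fixed level $\beta$, and we do not claim that (3) is the only law attaining it. As $\beta\to0$, its count $N(\beta)$ grows like $\beta^{-2}$, while the universal lower bound grows like $\beta^{-1}$.
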